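# Inside the Error Horizon: Tail-Averaged QuantileRK for Linear Systems with Corrupted, Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fraction $\beta$ of the equations of an $m\times n$ linear system is corrupted and all of them carry noise of size $\sigma$, QuantileRK converges only until its squared error reaches a horizon of order $n\sigma^2$. We ask what the iterates do after that. For normalized Gaussian matrices we prove that they fluctuate around the true solution: in every fixed direction, the mean squared error is at most a constant times $n/m+\beta^2\log(e/\beta)+1/n$ times the horizon. The plain average of the iterates gains the same factor in norm. For $m\le n^2$ this is minimax optimal up to the logarithm. The noise is a single fixed vector, with no symmetry or moment assumptions, and the corruptions are adversarial. We also show that relaxing or batching the updates can leave the horizon intact.

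## I. Introduction

Tall systems of linear equations arise in tomography, signal processing and regression. We consider a matrix $A\in\mathbb R^{m\times n}$ with unit rows $a_1,\dots,a_m$, and wish to recover $x^\star$ from a damaged copy $b$ of $Ax^\star$. The damage has two parts:

- *corruption*, which changes a fraction $\beta$ of the entries arbitrarily, and
- *noise*, a vector $r$ that may perturb all of them.

The Randomized Kaczmarz (RK) method [1], [2] draws a row $i$ at random and sets
$$x_{k+1}=x_k-(\langle a_i,x_k\rangle-b_i)\,a_i .$$
It converges exponentially on consistent systems, and up to an error horizon on noisy ones [3]. QuantileRK [4], [5] withstands corruption by skipping the update when the residual of row $i$ exceeds the $q$-quantile of the absolute residuals. For a class of random matrices with both kinds of damage, Jarman and Needell [6] proved that its error $e_k=x_k-x^\star$ satisfies
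$$\mathbb E\|e_k\|^2\le(1-c/n)^k\|e_0\|^2+Cn\|r\|_\infty^2. \tag{1}$$

Later work treats deterministic matrices, replaces $\|r\|_\infty$ by an order statistic, and allows time-varying damage or sparse solutions [7]–[9]. These bounds all keep a horizon, and Coria, Haddock and Pacheco [8] asked for a robust Kaczmarz method that passes it. Shvaiko and Rebrova [10] gave one, valid for deterministic matrices, which averages batches of updates. It requires that each selected equation can be measured again with fresh mean-zero noise, and that the corruptions are large compared with the noise. They point out that when the noise is fixed, the quantile test creates a bias that batching does not remove.

Here we keep the noise fixed and the iteration unchanged, and ask a question that (1) leaves open. *Is the error inside the horizon a bias or a fluctuation?*

There is reason to expect a bias. QuantileRK is stochastic gradient descent on the least trimmed squares loss [11]. This loss is nonconvex, and its consistency theory relies on shape conditions on the noise [12]. Nevertheless, we show that on Gaussian systems the error is mostly fluctuation, whatever the shape of the noise, and that averaging the iterates removes it. To our knowledge this is the first guarantee for QuantileRK with fixed noise that goes below the order of the horizon and improves as equations are added.

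Averaging iterates is a classical idea [13]. Epperly, Goldshlager and Webber [14] analyzed it for RK using the fact that the expected RK update is affine, which fails for QuantileRK. The picture of iterates moving on a sphere around a better point appears as a heuristic in [15]. The statistical rate itself is not new, since convex estimators attain comparable rates under corruption [16]; see also [17] for averaged $\ell_1$ gradient descent. Our contribution is that QuantileRK attains it.

## II. Proposed Method

### A. Preliminaries & Notation

We observe $b=Ax^\star+b^C+r$ and make the following assumptions.

**Assumption 1.** We have $n\ge3$, and the rows $a_i$ are independent and uniform on the unit sphere. Equivalently, $A$ is Gaussian with normalized rows.

**Assumption 2.** The noise $r$ is fixed before $A$ is drawn. The corruption $b^C$ has at most $\beta m$ nonzero entries and may depend on $A$, $r$ and $x^\star$.

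Random noise independent of $A$ is covered by conditioning on it.

Fix $q\in(0,1)$ with $qm$ an integer. At a point $x$, rank the rows by increasing absolute residual, breaking ties by index. The first $qm$ rows are *accepted*.

The positive constants $C,c,c_0,c_1,\dots$ depend only on $q$, and $C,c$ may change between occurrences. We write $u\asymp v$ if $cv\le u\le Cv$. Unless stated otherwise, expectations are over the sampling in the algorithm, with $A$ and $b$ fixed. Finally, set
$$\varepsilon^2=\frac nm+\beta^2\log\frac e\beta+\frac1n ,$$
where the middle term is $0$ if $\beta=0$.

### B. Tail-Averaged QuantileRK

The method runs QuantileRK, discards the first $N_0$ iterates and averages the next $N$. This costs one extra vector of memory.

> **Algorithm 1.** Tail-averaged QuantileRK$(A,b,q,x_0,N_0,N)$
>
> 1. For $k=0,\dots,N_0+N-2$:
>    - sample $i\sim\mathrm{Uniform}(1,\dots,m)$;
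>    - if row $i$ is accepted at $x_k$, set $x_{k+1}=x_k-(\langle a_i,x_k\rangle-b_i)a_i$;
>    - otherwise set $x_{k+1}=x_k$.
> 2. Return $\bar x=\frac1N\sum_{k=N_0}^{N_0+N-1}x_k$.

Our main result says that no direction carries more than a small share of the horizon.

**Theorem II.1.** *Let Assumptions 1 and 2 hold with $m\ge Cn$ and $\beta\le c$. Let $\sigma>0$ be such that at most $cm$ entries of $r$ exceed $\sigma$ in magnitude. With probability at least $1-Ce^{-n}$ over $A$, for all $b^C$, all $x_0$, all $k\ge0$ and all unit vectors $y$,*
$$\mathbb E\langle e_k,y\rangle^2\le C(1-c/n)^k\|e_0\|^2+C\varepsilon^2\,n\sigma^2 .$$

**Theorem II.2.** *On the same event, for all $N_0\ge0$ and $N\ge n$,*
$$\mathbb E\|\bar x-x^\star\|^2\le C(1-c/n)^{N_0}\|e_0\|^2+Cn\sigma^2\left(\frac nm+\beta^2\log\frac e\beta+\frac1n+\frac nN\right).$$

In practice the quantile is computed from $t$ rows drawn uniformly with replacement at each step. Row $i$ is then accepted if its rank is at most the $\lceil qt\rceil$-th smallest sampled rank. As in the noiseless analysis of [18], a logarithmic $t$ suffices.

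**Corollary II.3.** *Let $p\in(0,1)$ and $t\ge C\log((N_0+N)/p)$. Then Theorem II.2 holds for the subsampled method, with the expectation conditioned on a sampling event of probability at least $1-p$.*

**Remark II.4.** Suppose $m\le n^2$ and take $N=m$. After the burn-in, the bound is $Cn\sigma^2(n/m+\beta^2\log(e/\beta))$. For Gaussian noise, the first term is the order of the least squares error on the *uncorrupted* system. No estimator can improve either term by more than the logarithm (Proposition III.2). With subsampling, the $N$ averaged steps cost $O(mnt)$ operations.

**Remark II.5.** One may take $\sigma=\|r\|_\infty$, or $\sigma=C\|r\|/\sqrt m$ by Markov's inequality. Jarman and Needell [6] discuss the cost of counting spikes in $r$ as corruptions. Here up to $cm$ spikes of any size affect neither $\sigma$ nor $\beta$, provided they are independent of $A$.

### C. Proof of Main Result

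The idea is that the mean update points almost along the error, so it barely turns the error. The random part of a projection does turn it, and erases its direction in $O(n)$ steps. The difficulty is that the length of the error need not contract, and $b-Ax^\star$ may have structure at many scales. We handle this with a weight that increases only across shells on which the iterates drift inward.

By scaling, assume $\sigma=1$. Put
$$g_i=\sqrt n\,a_i,\qquad d=r+b^C,\qquad z=\frac{x-x^\star}{\sqrt n},\qquad s=\|z\|.$$
Let $G$ have rows $g_i$, and let $G_I$ be its restriction to the rows in $I$. The residuals are $u_i=\langle g_i,z\rangle-d_i$. Let $S=S(z)$ be the accepted set, $\psi_i=u_i\mathbf 1\{i\in S\}$ and $Q=\max_i|\psi_i|$. One step of the algorithm is
$$z\mapsto z+\Delta,\qquad \Delta=-\psi_ig_i/n,\qquad i\text{ uniform on }[m].$$
Define
$$F(z)=\frac1m\sum_i\psi_ig_i,\qquad V(z)=\frac1m\sum_i\psi_i^2=\min_{|I|=qm}\frac1m\sum_{i\in I}u_i^2,\qquad V_0=V(0).$$
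Then $n\mathbb E\Delta=-F$ and $n\mathbb E\|\Delta\|^2=V$. The drift of $s^2$ is
$$D(z):=n\,\mathbb E\big(\|z+\Delta\|^2-s^2\big)=V-2\langle F,z\rangle=\frac1m\sum_{i\in S}\big(d_i^2-\langle g_i,z\rangle^2\big). \tag{2}$$
For $z\ne0$ write $F=\mu z/s+F_\perp$, where $F_\perp\perp z$. Finally, let $T_\tau(u)=u\mathbf 1\{|u|\le\tau\}$.

We first collect what is needed from the matrix.

**Lemma II.6.** *If $m\ge Cn$, the following hold with probability at least $1-Ce^{-n}$.*

*(a) For all $\alpha\in(0,1]$, all $I$ with $|I|\le\alpha m$ and all unit $y$,*
$$\frac1m\sum_{i\in I}\langle g_i,y\rangle^2\le C\Big(\frac nm+\alpha\log\frac e\alpha\Big).$$

*(b) For all $z\neq0$, each of the sets $\{i:|\langle g_i,z\rangle|\le cs\}$ and $\{i:|\langle g_i,z\rangle-r_i|\le cs\}$ has at most $qm/4$ elements.*

*(c) For all $z\ne0$ and $\tau\ge0$, at most $2n+2$ indices satisfy $|\langle g_i,z\rangle-r_i|=\tau$.*

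*(d) For all $z$, all $\tau\ge0$ and all unit $y\perp z$,*
$$\Big|\frac1m\sum_iT_\tau(\langle g_i,z\rangle-r_i)\langle g_i,y\rangle\Big|\le C\tau\sqrt{n/m}.$$

*Proof.* In this proof $A$ is random. The $g_i$ are independent, isotropic and uniformly subgaussian. Hence, for $|I|=j$, we have $\|G_I\|\le\sqrt j+C(\sqrt n+v)$ with probability at least $1-2e^{-v^2}$ [19, Theorem 4.6.1]. Take $v^2=n+2j\log(em/j)$. A union bound over $j$ and the at most $(em/j)^j$ sets of size $j$ gives (a).

For (b) and (d), consider the vectors $\phi\in\mathbb R^m$ with entries
$$\phi_i=\mathbf 1\{\langle g_i,z\rangle-r_i\in J\}\,\ell(g_i).$$
Here $z\in\mathbb R^n$, $J$ is an interval, and either $\ell\equiv1$ or $\ell=\langle\cdot,y\rangle$ with $y$ a unit vector. We claim that with probability at least $1-Ce^{-n}$,
$$\sup_\phi\Big|\frac1m\sum_i(\phi_i-\mathbb E\phi_i)\Big|\le C\sqrt{n/m}. \tag{3}$$

Let $\xi_i$ be independent random signs and $Z=\sup_\phi|\frac1m\sum_i\xi_i\phi_i|$. Since $\mathbb E\phi_i^2\le1$, symmetrization [20, Lemma 2.3.7] shows that for $v^2\ge8/m$, the left side of (3) exceeds $v$ with probability at most $4\mathbb P(Z>v/4)$.

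Condition on a matrix satisfying (a). The sets $I=\{i:\langle g_i,z\rangle-r_i\in J\}$ are cut out of the points $(g_i,r_i)\in\mathbb R^{n+1}$ by slabs, so their VC dimension is at most $Cn$. For $v\in(0,1)$, some $(2/v)^{Cn}$ of them therefore approximate every such set up to a symmetric difference of size $v^4m$ [19, Theorem 8.3.18]. Combine these with a $v$-net of the unit vectors $y$. For $v\ge\sqrt{n/m}$, part (a) shows that this gives a $Cv$-net of the vectors $\phi$ in the norm $\|\cdot\|/\sqrt m$, of size at most $(3/v)^{Cn}$.

Passing to the net at scale $v=\sqrt{n/m}$ changes $Z$ by at most $C\sqrt{n/m}$. Dudley's inequality on that net gives
$$\mathbb E_\xi Z\le C\sqrt{n/m}+\frac C{\sqrt m}\int_0^1\sqrt{n\log(3/v)}\,dv\le C\sqrt{n/m}.$$
By (a), $Z$ is a convex, $C/\sqrt m$-Lipschitz function of the signs. Talagrand's concentration inequality [19, Theorem 5.2.16] gives $Z\le C\sqrt{n/m}$ with conditional probability at least $1-2e^{-n}$. This proves (3).

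For $n\ge3$ the density of $\langle g_i,z/s\rangle$ is at most $1$. With $c=q/16$, each index therefore belongs to a given set in (b) with probability at most $q/8$. Applying (3) with $\ell\equiv1$, once for $r$ and once with $r$ replaced by $0$, proves (b).

If $\ell=\langle\cdot,y\rangle$ and $y\perp z$, reflecting $g_i$ in $y^\perp$ shows that $\mathbb E\phi_i=0$. So (d) follows from (3) and the identity
$$T_\tau(u)=\int_0^\tau\big(\mathbf 1\{v<u\le\tau\}-\mathbf 1\{-\tau\le u<-v\}\big)\,dv .$$

For (c), fix $I$ of size $n+2$ and a plane $W\subset\mathbb R^I$ containing $r_I$ and the all-ones vector. Append a basis of $W$ to the columns of $G_I$. The determinant of this square matrix is affine in each $g_i$ and is not the zero polynomial. An affine function vanishing on a set of positive measure in a sphere vanishes identically, so the determinant is almost surely nonzero. Hence, almost surely, $G_Iz\in W$ forces $z=0$ for every such $I$. If (c) failed, then $n+2$ of the tied residuals would be equal, giving $G_Iz\in W$ with $z\ne0$. ∎

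From now on we work on this event. The first bound below is a version of the quantile bounds in [4]–[6].

**Lemma II.7.** *For all $z$,*
$$Q\le C(1+s),\qquad V_0\le C,\qquad V\asymp s^2+V_0,\qquad \|F\|\le C\sqrt V .$$
*For $z\neq0$ we also have $\|F_\perp\|\le C\varepsilon(1+s)$.*

*Proof.* By hypothesis, at least $(1-q)m/2$ rejected rows have $|d_i|\le1$. Each of them satisfies $|\langle g_i,z\rangle|\ge Q-1$. Lemma II.6(a) with $\alpha=1$ gives $Q\le C(1+s)$, and taking $z=0$ gives $V_0\le C$.

The same bound on $\|G\|$ gives $\|F\|\le C\sqrt V$. It also shows that $\sqrt V$ is a minimum of $C$-Lipschitz functions, so $|\sqrt V-\sqrt{V_0}|\le Cs$. By part (b), for $z\neq0$ at least $(3q/4-\beta)m$ accepted rows have $|u_i|>cs$, so $V\ge cs^2$. These two facts give $V\asymp s^2+V_0$.

Now let $z\ne0$, and let $y\perp z$ be a unit vector. By (c), the numbers $\psi_i$ and $T_Q(\langle g_i,z\rangle-r_i)$ agree outside a set of at most $\alpha m$ indices, where $\alpha=\beta+3n/m$. On that set they differ by at most $2Q$. Parts (d) and (a), with Cauchy–Schwarz, give
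$$|\langle F,y\rangle|\le CQ\Big(\sqrt{n/m}+\alpha\sqrt{\log(e/\alpha)}\Big)\le CQ\varepsilon .\qquad∎$$

The drift $D$ may change sign several times as $s$ grows. The next lemma shows that, above the scale $\sqrt{V_0}$, it points inward on shells that occur at bounded ratios.

**Lemma II.8.** *We have $D(z)\le C-cs^2$ for all $z$. Moreover, there is a constant $K\ge1$ with the following property. For every $R>0$ with $R\ge K\sqrt{V_0}$, there is $R'\in[R,KR]$ such that $D(z)\le0$ whenever $R'\le\|z\|\le2R'$.*

*Proof.* Let $\eta$ be a small constant with $1/\eta$ an integer. Call a radius $s>0$ *quiet* if at most $\eta m$ of the numbers $|d_i|$ lie in $(\eta s,s/\eta]$. We claim that
$$D(z)\le CV_0-cs^2\quad\text{whenever }\|z\|=s\text{ is quiet.} \tag{4}$$
If $s^2\le V_0$, this follows from $D\le V+2\|F\|s\le CV_0$.

Suppose $s^2>V_0$. Then $\frac1m\sum_Sd_i^2\le2V+Cs^2\le Cs^2$, with $C$ independent of $\eta$. So at most $C\eta^2m\le\eta m$ accepted rows have $|d_i|>s/\eta$, and
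$$B=\{i\in S:|d_i|>\eta s\}$$
has at most $2\eta m$ elements. By Lemma II.6(a), any set $I$ of at most this size satisfies $\frac1m\sum_I\langle g_i,z\rangle^2\le\gamma s^2$, where $\gamma=C(n/m+\eta\log(e/\eta))$.

Let $S_0=S(0)$. Since $|S|=|S_0|$, there is a set $B'\subset S_0\setminus S$ with $|B'|=|B\setminus S_0|$. Accepted residuals are no larger than rejected ones, so
$$\frac1m\sum_{B\setminus S_0}u_i^2\le\frac1m\sum_{B'}u_i^2\le2V_0+2\gamma s^2 .$$
Hence $\frac1m\sum_{B\setminus S_0}d_i^2\le4V_0+6\gamma s^2$. Adding the contributions of $B\cap S_0$ and $S\setminus B$ gives
$$\frac1m\sum_Sd_i^2\le5V_0+(6\gamma+\eta^2)s^2 .$$
Lemma II.6(b) gives $\frac1m\sum_S\langle g_i,z\rangle^2\ge c_0s^2$. Choose $\eta$ small and $m/n$ large enough that $6\gamma+\eta^2\le c_0/2$. Then (2) gives (4).

Take the constant $c$ in the hypotheses of Theorem II.1 to be at most $\eta/2$. Then at most $\eta m$ of the $|d_i|$ exceed $1$, so every $s\ge1/\eta$ is quiet. For $s<1/\eta$, Lemma II.7 gives $D\le C$. This proves the first assertion.

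For the second, consider the radii $R'=R(2/\eta^2)^j$ with $0\le j<1/\eta$. The intervals $(\eta R',2R'/\eta]$ are disjoint, so one of them contains at most $\eta m$ of the $|d_i|$. For that $R'$, every $s\in[R',2R']$ is quiet. If $K$ is large enough, then $R'\le KR$, and (4) gives $D\le0$ on this shell. ∎

Iterating the first assertion gives a horizon bound like (1):
$$\mathbb E\|z_k\|^2\le(1-c/n)^k\|z_0\|^2+C. \tag{5}$$

*Proof of Theorem II.1.* Let $\delta=L\varepsilon$, where $L\ge1$ is a large constant. Until $L$ is fixed, no constant depends on it. If $\delta>1$, the theorem follows from (5), so assume $\delta\le1$. Put
$$\rho=\sqrt{s^2+\delta^2},\qquad\kappa=c_1\sqrt{V_0},\qquad h=\frac1{\rho(\rho+\kappa)} .$$
By Lemma II.7 we can choose $c_1$ so that, for all $z$,
$$4\kappa\|F\|\le V,\qquad\|F\|\le C(\rho+\kappa). \tag{6}$$
Since $1/n\le\delta^2/L^2$ and $\delta\le1$, we also have
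$$Q^2/n\le C(1+s)^2\delta^2/L^2\le C\rho^2/L^2. \tag{7}$$

*Step 1: the potential.* Let $R_0=K(\sqrt{V_0}+\delta)$. For $j\ge1$, use Lemma II.8 to choose $R_j\in[2R_{j-1},2KR_{j-1}]$ with $D\le0$ on the shell $R_j\le s\le2R_j$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Define
$$w(s)=R_0+\sum_{j\ge1}R_j\,\chi(s/R_j).$$
The ratios $R_j/R_{j-1}$ lie in $[2,2K]$, so $w\asymp s+R_0\asymp\rho+\kappa$. Also $0\le w'\le C$ and $|w''|\le C/s$. The derivative $w'$ vanishes off the chosen shells. On them, $D\le0$ and $s\asymp\rho\asymp\rho+\kappa$.

Regard $f=w^2/(\rho+\kappa)^2$ as a function of $X=s^2\ge0$. It is smooth because $w$ is constant near $0$. With primes on $f$ denoting derivatives in $X$,
$$\frac{f'}f=\frac{w'(s)}{s\,w(s)}-h .$$
Since $h\le\rho^{-2}$ and $|dh/dX|\le h/\rho^2$, the properties of $w$ give
$$f\asymp1,\qquad|f'|\le Ch,\qquad|f''|\le Ch/\rho^2,\qquad f'D\le-fhD. \tag{8}$$

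Fix a unit vector $y$. Write $\zeta=\langle z,y\rangle$ and $Y=\zeta^2+\delta^2$. Our potential is $\Phi(z)=fY$.

*Step 2: second-order terms.* Let $\Delta_y=\langle\Delta,y\rangle$, and let $\Delta X$, $\Delta f$, $\Delta\Phi$ be the changes in $X$, $f$, $\Phi$ over one step. Then
$$\begin{aligned}\Delta\Phi&=Y\Delta f+2f\zeta\Delta_y+2\zeta\,\Delta f\,\Delta_y+(f+\Delta f)\Delta_y^2\\&\le Y\big(\Delta f+(\Delta f)^2\big)+2f\zeta\Delta_y+C\Delta_y^2 .\end{aligned}$$
By (7), $\|\Delta\|\le Q/\sqrt n\le\rho/2$ for large $L$. So $\rho$ and $h$ change by at most constant factors between $X$ and $X+\Delta X$. Taylor's theorem and (8) give
$$\Delta f+(\Delta f)^2\le f'\Delta X+Ch(\Delta X)^2/\rho^2 .$$

Now $\Delta X=\psi_i(\psi_i-2\langle g_i,z\rangle)/n$. Using Lemma II.6(a), the bound $s^2\le CV$ and (7),
$$n\mathbb E(\Delta X)^2\le\frac{CQ^2(V+s^2)}n\le\frac{C\rho^2V}{L^2},\qquad n\mathbb E\Delta_y^2\le\frac{CQ^2}n\le C\delta^2(1+s)^2 .$$
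Together with the last inequality in (8), these give
$$n\mathbb E\Delta\Phi\le f\big[-YhD-2\zeta\langle F,y\rangle\big]+\frac C{L^2}\Phi hV+C\delta^2(1+s)^2. \tag{9}$$

*Step 3: the radial force nearly cancels.* At $z=0$ the bracket in (9) equals $-YhV$. For $z\ne0$ we have $D=V-2\mu s$, and the bracket equals
$$-YhV+2\mu\Big(sYh-\frac{\zeta^2}s\Big)-2\zeta\langle F_\perp,y\rangle .$$
Direct calculation gives
$$sYh-\frac{\zeta^2}s=\frac{\delta^2(s^2-\zeta^2)}{s\rho^2}-\frac s\rho\,\kappa Yh .$$
This is a difference of two nonnegative terms. The second is at most $\kappa Yh$. The first is at most
$$\frac{\delta^2}\rho=\frac{\delta^2}{\rho+\kappa}+\kappa\delta^2h\le\frac{\delta^2}{\rho+\kappa}+\kappa Yh .$$
Since $|\mu|\le\|F\|$, (6) yields
$$2|\mu|\,\Big|sYh-\frac{\zeta^2}s\Big|\le\frac12YhV+C\delta^2 .$$
This holds for either sign of $\mu$, which is why nonconvexity of the loss does no harm.

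Lemma II.7 gives $\|F_\perp\|\le C\delta(1+s)$. Now fix $L$ large enough for Step 2 and for $C/L^2\le1/4$ in (9). We obtain
$$n\mathbb E\Delta\Phi\le-\tfrac14\Phi hV+C\delta|\zeta|(1+s)+C\delta^2(1+s)^2 .$$

*Step 4: iteration.* If $s\ge\delta$, then $\rho(\rho+\kappa)\le C(s^2+V_0)\le CV$, so $hV\ge c$. If $s<\delta$, then $\Phi\le C\delta^2$. In both cases $-\Phi hV\le-c\Phi+C\delta^2$. Since $\zeta^2\le C\Phi$, Young's inequality absorbs the term containing $|\zeta|$, and
$$n\mathbb E\Delta\Phi\le-c\Phi+C\delta^2(1+s^2).$$

Let $\Psi=\Phi+M\delta^2s^2$, with $M$ a large constant. The bound $D\le C-cs^2$ gives $n\mathbb E\Delta\Psi\le-c\Psi+C\delta^2$. By induction,
$$\mathbb E\Psi(z_k)\le(1-c/n)^k\Psi(z_0)+C\delta^2 .$$
Since $c\zeta^2\le\Psi\le C(s^2+\delta^2)$, we conclude that
$$\mathbb E\langle z_k,y\rangle^2\le C(1-c/n)^k\|z_0\|^2+C\varepsilon^2. \tag{10}$$
Undoing the scaling proves the theorem. ∎

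To pass to the average we use a doubling argument of the kind used by Peligrad and Utev [21].

*Proof of Theorem II.2.* Apply (10) with $y$ in the direction of $\mathbb Ez_k$, take square roots and sum over $k$. For every starting point and every $\ell$,
$$\Big\|\mathbb E\sum_{k<\ell}z_k\Big\|\le C(n\|z_0\|+\ell\varepsilon). \tag{11}$$
Define
$$\Lambda^2=\sup_{k\ge N_0}\mathbb E\|z_k\|^2,\qquad H_\ell^2=\sup_{j\ge N_0}\mathbb E\Big\|\sum_{k=j}^{j+\ell-1}z_k\Big\|^2 .$$
For $\ell\le n$ we have $H_\ell\le\ell\Lambda\le\Lambda\sqrt{n\ell}$.

Split a block of length $2\ell$ into halves with sums $U$ and $U'$. Condition on the iterates up to the first one in the second half. By the Markov property, (11) and Cauchy–Schwarz,
$$\mathbb E\langle U,U'\rangle\le CH_\ell(n\Lambda+\ell\varepsilon).$$
Expanding $\|U+U'\|^2$ gives $H_{2\ell}\le\sqrt2H_\ell+C(n\Lambda+\ell\varepsilon)$, and so
$$\frac{H_{2\ell}}{\sqrt{2\ell}}\le\frac{H_\ell}{\sqrt\ell}+C\Big(\frac{n\Lambda}{\sqrt\ell}+\varepsilon\sqrt\ell\Big).$$
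Summing the two geometric series shows that $H_\ell\le C(\Lambda\sqrt{n\ell}+\varepsilon\ell)$ for $\ell=n,2n,4n,\dots$.

A block of length $N$ splits into blocks of distinct such lengths and a remainder shorter than $n$. The triangle inequality therefore gives the same bound for $H_N$. Thus
$$H_N^2/N^2\le C(\Lambda^2n/N+\varepsilon^2).$$
Bounding $\Lambda^2$ by (5) and undoing the scaling completes the proof. ∎

*Proof of Corollary II.3.* Given the past, the $t$ sampled ranks are independent and uniform on $[m]$. So the subsampled method is Algorithm 1 with $q$ replaced at each step by a random level $\hat q$. The levels are i.i.d. and independent of the update rows. By Hoeffding's inequality, $\hat q\notin[q/2,(1+q)/2]$ with probability at most $2e^{-ct}$. Condition on all levels lying in this range, an event of probability at least $1-p$. The levels remain i.i.d.

The proofs of Lemma II.7 and of (4) apply at every such level, with the same $\eta$ and with constants depending only on $q$. Quiet radii do not depend on the level. Replace $V,V_0,F,D$ by their averages over $\hat q$, and $Q$ by its maximum. Then Lemma II.7 and (4) still hold, by linearity and Jensen's inequality. The rest of the argument uses the one-step law only through these bounds, Lemma II.6(a) and the identities $n\mathbb E\Delta=-F$, $n\mathbb E\|\Delta\|^2=V$. It therefore applies unchanged. ∎

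## III. Sharpness Results

We compare the bounds above with what is possible for the last iterate, for arbitrary estimators, and for relaxed or batched updates. First, the iterates themselves do stay at the horizon.

**Proposition III.1.** *In the setting of Theorem II.1, suppose that at most $qm/2$ entries of $r$ are smaller than $\sigma'$ in magnitude. Then $\liminf_k\mathbb E\|e_k\|^2\ge cn\sigma'^2$.*

*Proof.* Let $\lambda=\|G\|^2/m\le\min(C,n)$. By (2), $D\ge V_0-\lambda s^2$, so
$$\mathbb E\|z_{k+1}\|^2\ge(1-\lambda/n)\,\mathbb E\|z_k\|^2+V_0/n .$$
Thus $\liminf_k\mathbb E\|z_k\|^2\ge V_0/\lambda$. Finally, $V_0\ge(q/2-\beta)\sigma'^2$. ∎

For Gaussian noise, or the uniform noise used in the experiments of [6], one can take $\sigma'\asymp\sigma$ with high probability. Summing over an orthonormal basis then shows that the term $1/n$ cannot be removed from Theorem II.1.

The next bound combines standard arguments and is included for comparison with Theorem II.2.

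**Proposition III.2.** *Let $A$ be any full-rank matrix with $m\ge n$ unit rows, and let $r\sim N(0,\nu^2I)$. For every estimator $\hat x$, there are $x^\star$ and a randomized choice of $b^C$, depending on $r$, such that*
$$\mathbb E\|\hat x-x^\star\|^2\ge cn\nu^2(n/m+\beta^2).$$
*Here the expectation includes $r$ and $b^C$.*

*Proof.* Without corruption, the minimax risk in the Gaussian linear model is $\nu^2\operatorname{tr}\big((A^\top A)^{-1}\big)\ge\nu^2n^2/m$.

For the second term, choose $v$ in the least singular direction of $A$, with $\|v\|=\beta\nu\sqrt n$. Then $\|Av\|\le\beta\nu\sqrt m$. Couple the uncorrupted data for $x^\star=0$ and $x^\star=v$ maximally, entry by entry. The expected number of differing entries is at most
$$\sum_i\frac{|\langle a_i,v\rangle|}{2\nu}\le\frac{\beta m}2 .$$
With probability at least $1/2$, a permitted corruption therefore turns the first data vector into the second. One of the two risks is then at least $\|v\|^2/8$. ∎

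Finally, the usual way to shrink a horizon is to suppress the fluctuation, through updates of the form
$$x_{k+1}=x_k-\frac{\omega_k}{|B_k|}\sum_{i\in B_k}(\langle a_i,x_k\rangle-b_i)\,a_i . \tag{12}$$
Here $B_k$ is either a uniform sample of prescribed size from the accepted set, or the whole accepted set. This covers relaxed QuantileRK, the block method of [22], and the method of [10] without repeated measurements. The bias discussed in [10] can be as large as the entire horizon, however many equations there are.

**Theorem III.3.** *Let Assumptions 1 and 2 hold with $m\ge Cn$, $b^C=0$ and $|r_i|=\sigma$ for all $i$. Before drawing $A$, fix $x^\star$, $x_0\ne x^\star$, the batch sizes, and step sizes $\omega_k\in[0,cn]$. With probability at least $1-Ce^{-n}$, the iterates of (12) satisfy*
$$\mathbb E\|e_k\|\ge\min\big(\|e_0\|,\,c\sqrt n\,\sigma\big)\qquad\text{for all }k .$$
*If every $B_k$ is the whole accepted set and $\omega_k=\omega>0$, then the iterates converge. In that case the limit of their tail averages obeys the same lower bound.*

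*Proof.* Take $\sigma=1$ and work on the event of Lemma II.6. Fix $z\ne0$ and put $v_i=r_i\langle g_i,z\rangle$, so that $u_i^2=(1-v_i)^2$.

Let $P(j)$ be the sum of the $j$ largest $v_i$, divided by $m$. This function is concave, with $P(0)=0$. Lemma II.6(d), applied at the origin with $\tau=1$, gives $|P(m)|\le Cs\sqrt{n/m}$. Part (b) then gives
$$\max_jP(j)=\frac12\Big(\frac1m\sum_i|v_i|+P(m)\Big)\ge cs .$$
By concavity, $P(qm)\ge\min(q,1-q)\max_jP(j)-|P(m)|\ge cs$. Using the $qm$ largest $v_i$ in the minimum that defines $V$, we get $V\le q-cs+Cs^2$. Expanding the squares also gives
$$2\mu s=V-q+\frac1m\sum_Sv_i^2 .$$
Hence $\mu\le C_2(s-c_2)$ for suitable constants $C_2,c_2$.

Almost surely, no iterate equals $x^\star$. Indeed, for each of the countably many finite sequences of batches, the resulting $\langle z_k,z_0\rangle$ is a real-analytic function on a connected product of spheres. It is nonzero when all rows are orthogonal to $z_0$, so its zero set is null.

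The conditional mean of $z_{k+1}-z_k$ is $-\omega_kF(z_k)/(qn)$. Set $\lambda_k=C_2\omega_k/(qn)\in[0,1]$. Projecting $z_{k+1}$ onto the direction of $z_k$ gives
$$\mathbb E\|z_{k+1}\|\ge(1-\lambda_k)\,\mathbb E\|z_k\|+\lambda_kc_2 .$$
The first claim follows by induction.

For the second, let $V_I=\frac1m\sum_Iu_i^2$ for $|I|=qm$. By Lemma II.6(a) and (b), the Hessians of these quadratics have eigenvalues in $[c,C]$. The update is a gradient step on $V_{S(z_k)}$, whose gradient at $z_k$ is $2F(z_k)$. For $\omega\le cn$,
$$V(z_{k+1})\le V_{S(z_k)}(z_{k+1})\le V(z_k)-\frac\omega{qn}\|F(z_k)\|^2 .$$
So $F(z_k)\to0$. By strong convexity, the distance from $z_k$ to the finite set of minimizers of the $V_I$ tends to zero. The steps also tend to zero, so $z_k$ converges. ∎

Theorem II.2 applies to these same systems. On them, averaging the accepted updates at each step leaves a squared error of order $n\sigma^2$. Averaging the iterates of the single-row method reduces it to $O(\sigma^2(n^2/m+1))$.

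## IV. Conclusion and Future Work

On Gaussian systems, the error of QuantileRK inside its horizon is a fluctuation around a point close to the true solution. A running average removes most of it, without new measurements or a model for the shape of the noise. For some noise vectors the fluctuation is essential, since suppressing it leaves a bias of the same size.

The results have three limitations.

1. The term $1/n$ is necessary in Theorem II.1, but we do not know whether it is needed in Theorem II.2. We have therefore not shown optimality when $m\gg n^2$ and $\beta$ is very small.
2. Lemma II.6(d) uses rotation invariance. Our assumption on $A$ covers the experiments of [6], but not the whole subgaussian class considered there.
3. The constants have not been optimized, and we report no numerical experiments.

It would also be interesting to decide whether the factor $\log(e/\beta)$ is necessary for this method.
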